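\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathcal R}
\newcommand{\HH}{\mathcal H}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Sens}{\mathit{Sens}}
\newcommand{\ctx}{\mathit{ctx}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\red}{\mathit{red}}
\newcommand{\case}{\mathit{case}}
\newcommand{\full}{\mathit{full}}
\newcommand{\wet}{\mathit{wet}}
\newcommand{\done}{\mathit{done}}
\newcommand{\pump}{\mathit{pump}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\hit}{\mathit{hit}}
\newcommand{\miss}{\mathit{miss}}

\title{A State-Based Regression Formulation for Deterministic Domains with
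Sensing Actions, Conditional Effects, and Disjunctive Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuan, Baral, and Son gave a sound and complete \emph{state-based regression}
for planning with sensing actions, assuming unconditional effects and
conjunctive initial knowledge. We remove both assumptions. For binary domains
with deterministic conditional effects, exact sensors, conjunctive
preconditions and goals, and an arbitrary initial formula, we define a
set-valued regression function whose solutions are exactly the progression
solutions with no unused branch. Each regression state takes $O(nS)$ bits,
where $n$ is the number of fluents and $S$ is a combinatorial parameter of the
problem, a sum of star numbers. We have $S\le 2n$ for unconditional effects and
$S\le n(n+1)$ for effects that are affine modulo 2. We also show that (i) any
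regression scheme with the same solutions needs $\Omega(nS)$ bits in the worst
case, and that (ii) a fixed finite set of effect functions admits such schemes
with states of polynomial size if and only if all its members are affine.
Depending on this set, plan existence is PSPACE-, NEXP-, or EXPSPACE-complete.
\end{abstract}

\section{Introduction and Motivation}

Progression computes what holds after an action from what held before it.
Regression starts from what should hold afterwards and computes what is needed
beforehand. In a \emph{formula-based} regression the result is an arbitrary
formula, which may keep growing as the plan grows. In a \emph{state-based}
regression the result belongs to a fixed space of small objects, such as sets
of literals, and a planner can search this space backwards from the goal.

Tuan, Baral, and Son \cite{TBS06} defined a state-based regression for
conditional plans with sensing actions. They proved that every regression
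solution is a progression solution, and that every solvable problem has a
non-redundant regression solution. Their result requires that effects be
unconditional and that the initial knowledge be a conjunction of literals. They
left the treatment of conditional effects and disjunctive initial states as
their main open task. Both features occur in very small problems.

\begin{example}[Two Tanks]\label{ex:tanks}
A technician must pump water from one of two opaque tanks, exactly one of which
is full. The pump may only be attached to a full tank. She can briefly open a
tap on the first tank, which wets the floor if that tank is full, and she can
look at the floor.

We use the fluents $\full_1,\full_2,\wet,\done$. The initial knowledge is
$(\full_1\oplus\full_2)\wedge\neg\wet\wedge\neg\done$, where $\oplus$ is
exclusive or, and the goal is $\done$. The action $\mathit{tap}$ has the effect
$\wet:=\wet\vee\full_1$, the action $\mathit{look}$ senses $\wet$, and
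$\pump_i$ requires $\full_i$ and makes $\done$ true. A solution is
\[
\mathit{tap};\ \mathit{look};\
\case(\wet\rightarrow\pump_1,\ \neg\wet\rightarrow\pump_2).
\]
The two branches require $\full_1$ and $\full_2$. The rule of \cite{TBS06} for
sensing actions takes the union of such requirements, and so asks for two full
tanks. It cannot record that the two requirements concern different possible
worlds.
\end{example}

One remedy is to regress arbitrary sets of states \cite{Rin02,Rin05}. Another
is to label each literal with the initial state that it concerns
\cite{PG09,BS12}. In either case a single regression state can be exponentially
large. This raises two questions:
\begin{enumerate}[$\bullet$]
\item How much must a sound and complete regression remember in the presence of
conditional effects and disjunctive initial states?
\item For which kinds of conditional effects do states of polynomial size
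suffice?
\end{enumerate}

\emph{We address these questions for binary domains with deterministic actions,
exact sensors, and conjunctive preconditions and goals.} We label literals with
initial states and, after every step, discard the labelled literals that follow
from the others. The number that survive is bounded by a parameter $S$ built
from the star number of learning theory \cite{HY15}. Our contributions, for
problems with $n$ fluents, are:
\begin{enumerate}[$\bullet$]
\item A set-valued regression function for arbitrary conditional effects and
initial formulas, with states of $O(nS)$ bits. It is sound, and it is
\emph{strongly complete}: every progression solution without unused branches is
itself a regression solution (Theorems \ref{thm:sound} and \ref{thm:complete}).
\item Worst-case lower bounds. Sound and strongly complete regression needs
$\Omega(nS)$ bits, and needs exponentially many bits if it must be
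single-valued. Sound regression that only has to find some solution still needs
$\Omega(S)$ bits (Theorem \ref{thm:optimal}).
\item A classification of all finite sets of effect functions. Sound and
strongly complete regression with states of polynomial size is possible exactly
for affine effects. Plan existence is PSPACE-complete in that case, and NEXP-
or EXPSPACE-complete in all others (Theorems \ref{thm:tri} and \ref{thm:di}).
\end{enumerate}

Section \ref{sec:back} fixes the representation and introduces $S$. Section
\ref{sec:reg} defines the regression, and Section \ref{sec:sc} proves its
soundness and completeness. Section \ref{sec:opt} contains the lower bounds and
the classification. Earlier work is discussed in Section \ref{sec:rel}, and
limitations in Section \ref{sec:conc}.

\section{Background}\label{sec:back}

\subsection{Action and Plan Representation}

A planning problem is a tuple $P=\langle A,O,I,G\rangle$. Here $A$ is a set of
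$n\ge1$ fluents, and a \emph{state} is a truth assignment to $A$. The formula
$I$ is satisfiable, and its models form the set $\Sigma_0$ of \emph{initial
states}. The set $O$ of actions is finite. The goal $G$ and the precondition
$\Pre_a$ of each $a\in O$ are consistent sets of literals. We identify a set of
literals with its conjunction. For a set $U$ of states, $U\models K$ means that
every member of $U$ satisfies $K$. There are two kinds of actions.
\begin{enumerate}[$\bullet$]
\item A \emph{non-sensing action} $a$ has assignments $f:=E_{a,f}$, at most one
for each fluent $f$, where $E_{a,f}$ is a propositional formula. They are
performed simultaneously, and unassigned fluents keep their values. We write
$a(u)$ for the state so obtained from $u$, whether or not $u\models\Pre_a$.
\item A \emph{sensing action} $a$ reveals the values of a non-empty set
$\Sens_a$ of fluents and leaves the state unchanged.
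\end{enumerate}
An action that adds $f$ under the condition $\psi$ and deletes it under the
condition $\chi$ has the assignment $f:=\psi\vee(f\wedge\neg\chi)$. The effects
are \emph{unconditional} if every $E_{a,f}$ is a constant. They are
\emph{affine} if every $E_{a,f}$ is equivalent to a sum modulo 2 of fluents and
constants. Setting, copying, swapping and toggling fluents are all affine.

\begin{definition}[Conditional Plan]
The empty plan $[\ ]$ is a plan. If $a$ is a non-sensing action and $c$ is a
plan, then $a;c$ is a plan. If $a$ is a sensing action, $c_1,\dots,c_k$ are
plans ($k\ge1$), and $\varphi_1,\dots,\varphi_k$ are consistent, mutually
exclusive conjunctions of literals over $\Sens_a$, then the \emph{case plan}
$a;\case(\varphi_1\rightarrow c_1,\dots,\varphi_k\rightarrow c_k)$ is a plan.
\end{definition}

We view a plan as a finite tree whose inner nodes are actions and whose leaves
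are empty plans. Its \emph{depth} is the largest number of actions on a path
from the root.

\subsection{The Progression Function}

\begin{definition}[Progression Solution]
For a state $u$, let
\begin{align*}
\Phi^*([\ ],u)&=u,\\
\Phi^*(a;c,u)&=\Phi^*(c,a(u))&&\text{if }u\models\Pre_a,\\
\Phi^*(a;\case(\varphi_1\rightarrow c_1,\dots,\varphi_k\rightarrow c_k),u)
&=\Phi^*(c_j,u)&&\text{if }u\models\Pre_a\wedge\varphi_j,
\end{align*}
and let $\Phi^*(c,u)=\bot$ in all other cases. A plan $c$ \emph{succeeds from}
$u$ if $\Phi^*(c,u)$ is a state satisfying $G$. It is a \emph{progression
solution}, or just a solution, if it succeeds from every initial state. A
solution is \emph{trim} if each of its nodes is visited by the execution from
some initial state.
\end{definition}

The \emph{belief} at a node is the set of states in which the executions from
$\Sigma_0$ arrive there. Thus, in a solution, every precondition holds
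throughout the belief at its node, and the goal holds throughout the belief at
each leaf. Deleting the unvisited branches of a solution gives a trim solution
with the same executions.

\begin{remark}
If the effects are unconditional and $I$ is a conjunction of literals, then the
non-empty beliefs are described exactly by the three-valued states of
\cite{TBS06}, and the two semantics agree. In \cite{TBS06} a branch condition
may also mention fluents that are known but were not just sensed. To bring such
a solution into our form, branch on every observation that can occur and
evaluate the original conditions in advance. The new plan may be larger, but it
performs the same actions from each initial state.
\end{remark}

\subsection{Traces and the Star Number}

A \emph{history} $\alpha$ is any finite sequence of non-sensing actions, and
$\varepsilon$ is the empty history. We write $\alpha(x)$ for the result of
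applying the assignments of $\alpha$ in order to $x$, ignoring preconditions.
The \emph{trace} of a fluent $f$ under $\alpha$ is the function
$f^\alpha:\Sigma_0\to\{0,1\}$ that maps $x$ to the value of $f$ in $\alpha(x)$.

A \emph{trace family} is a tuple $\HH=(\HH_f)_{f\in A}$ in which $\HH_f$ is a
set of functions $\Sigma_0\to\{0,1\}$ containing both constants and all traces
of $f$. The least trace family is denoted by $\HH^P$. We allow larger families
because they can be easier to compute with.

\begin{definition}[Star Number \cite{HY15}]
A \emph{star} of size $k$ in $\HH_f$ consists of $x_1,\dots,x_k\in\Sigma_0$ and
$h_0,\dots,h_k\in\HH_f$ such that, for $1\le i,j\le k$,
\[
h_i(x_j)\ne h_0(x_j)\quad\text{if and only if}\quad i=j.
\]
The \emph{star number} $s(\HH_f)$ is the largest size of a star in $\HH_f$.
\end{definition}

We put $S(\HH)=\sum_{f\in A}s(\HH_f)$ and $S(P)=S(\HH^P)$. The constants
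guarantee that $s(\HH_f)\ge1$. Call $g$ an \emph{ancestor} of $f$ if $(g,f)$ is
in the reflexive and transitive closure of the relation ``$g$ occurs in some
$E_{a,f}$''.

\begin{proposition}\label{prop:S}
The following hold for every initial formula $I$.
\begin{enumerate}[(1)]
\item If the effects are unconditional, then $S(P)\le2n$.
\item If the effects are affine, then $S(P)\le n(n+1)$.
\item If every fluent has at most $\omega$ ancestors whose value is not fixed
by $I$, then $S(P)\le n2^\omega$.
\item In all cases $S(P)\le n|\Sigma_0|$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (1), $\HH^P_f$ consists of the constants and $f^\varepsilon$. The
functions in a star are distinct, so $s(\HH^P_f)\le2$. For the other cases,
observe that the functions $h_i-h_0$ ($1\le i\le k$) of a star are linearly
independent over $\mathbb F_2$, since their values at $x_1,\dots,x_k$ form the
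identity matrix. Hence $s(\HH^P_f)$ is at most the dimension of any linear
space containing $\HH^P_f$. For (2) take the affine functions. For (3) take the
functions of those ancestors of $f$ that are not fixed by $I$. For (4) take all
functions on $\Sigma_0$.
\end{proof}

\section{A State-Based Regression Formulation}\label{sec:reg}

In this section and the next, fix a problem $P$ and a trace family $\HH$, and
write $S=S(\HH)$.

At a node of a plan, the agent knows the history $\alpha$ and the set $C$ of
initial states that are compatible with her observations. A regression state
will have two parts: a few initial states that represent $C$, and a few
requirements on $\alpha$.

\begin{definition}[Context]
The \emph{context} $\ctx(X)$ of a non-empty set $X\subseteq\Sigma_0$ is the set
of all $t\in\Sigma_0$ such that every function in $\bigcup_f\HH_f$ that is
constant on $X$ takes the same value at $t$. A non-empty set $C$ is
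\emph{closed} if $\ctx(C)=C$.
\end{definition}

\begin{lemma}\label{lem:ctx}
Let $\emptyset\ne X\subseteq Y\subseteq\Sigma_0$.
\begin{enumerate}[(1)]
\item $X\subseteq\ctx(X)\subseteq\ctx(Y)$, and $\ctx(X)$ is closed.
\item If $\alpha$ is a history, $K$ is a set of literals, and
$\alpha(X)\models K$, then $\alpha(\ctx(X))\models K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inclusion is immediate. The second holds because a function that is
constant on $Y$ has the same constant value on $X$. A member of
$\bigcup_f\HH_f$ that is constant on $X$ is constant on $\ctx(X)$, and hence on
$\ctx(\ctx(X))$. So $\ctx(X)$ is closed. For (2), the trace $f^\alpha$ of each
fluent $f$ occurring in $K$ is constant on $X$, and therefore has the same
value on $\ctx(X)$.
\end{proof}

A \emph{tagged literal} is a pair $(x,\ell)$ of an initial state $x$, its
\emph{tag}, and a literal $\ell$. It reads ``if the initial state was $x$, then
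$\ell$ holds now''. A history $\alpha$ \emph{satisfies} a set $L$ of tagged
literals if $\alpha(x)\models\ell$ for all $(x,\ell)\in L$. Put
$L(x)=\{\ell\mid(x,\ell)\in L\}$ and
\[
\HH_f(L)=\{h\in\HH_f\mid h(x)=1\text{ for all }(x,f)\in L,\
h(x)=0\text{ for all }(x,\neg f)\in L\}.
\]
We call $L$ \emph{consistent} if every $\HH_f(L)$ is non-empty. Note that
$\alpha$ satisfies $L$ if and only if $f^\alpha\in\HH_f(L)$ for all $f$. In
particular, a set that is satisfied by some history is consistent.

\begin{definition}[Tagged State]
A \emph{tagged state}, or \emph{t-state}, is a pair $\delta=(X,L)$ of a
non-empty set $X\subseteq\Sigma_0$ and a set $L$ of tagged literals. Its
\emph{extension set} is
\[
\ext(\delta)=\{(\ctx(X),\alpha)\mid\alpha\text{ is a history satisfying }L\}.
\]
We also put $\ext(\bot)=\emptyset$.
\end{definition}

\begin{definition}[Reduction]
An element $x\in X$ is \emph{superfluous} if $|X|>1$ and
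$\ctx(X\setminus\{x\})=\ctx(X)$. An element of $L$ is \emph{superfluous} if
deleting it changes none of the sets $\HH_f(L)$. If $L$ is inconsistent, then
$\red(X,L)=\bot$. Otherwise $\red(X,L)$ is obtained by repeatedly deleting the
lexicographically first superfluous element until none is left. A t-state
obtained in this way is \emph{reduced}.
\end{definition}

For example, suppose that $\HH_f$ consists of affine functions and that four
distinct initial states, viewed as bit vectors, satisfy
$x_4=x_1\oplus x_2\oplus x_3$. Then $(x_1,f)$, $(x_2,f)$ and $(x_3,\neg f)$
make $(x_4,\neg f)$ superfluous.

The next lemma adapts the compression of version spaces by stars from
\cite{HY15,Han24}.

\begin{lemma}\label{lem:red}
For every t-state $\delta$ we have $\ext(\red(\delta))=\ext(\delta)$. Every
reduced t-state $(X,L)$ has $|X|\le2S$ and $|L|\le S$, and can therefore be
written with $O(nS)$ bits.
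\end{lemma}

\begin{proof}
If $L$ is inconsistent, both extension sets are empty. Otherwise the deletions
preserve $\ctx(X)$ and all the sets $\HH_f(L)$, and these determine the
extension set.

Let $(X,L)$ be reduced, and let $(x_1,\ell_1),\dots,(x_k,\ell_k)$ be the
members of $L$ that concern the fluent $f$. Choose $h_0\in\HH_f(L)$. Since
$(x_i,\ell_i)$ is not superfluous, some $h_i\in\HH_f$ violates it and respects
the other $k-1$. This is a star, so $k\le s(\HH_f)$. Summing over $f$ gives
$|L|\le S$.

The bound on $X$ is clear if $|X|=1$. Otherwise, for each $x\in X$, Lemma
\ref{lem:ctx}(1) gives $x\notin\ctx(X\setminus\{x\})$, since $x$ is not
superfluous. So there are a fluent $f$, a bit $b$, and $h_x\in\HH_f$ such that
$h_x$ equals $b$ on $X\setminus\{x\}$ and differs from $b$ at $x$. The elements
$x$ that share a pair $(f,b)$ form a star in $\HH_f$, with the constant $b$ as
$h_0$. Summing over all pairs gives $|X|\le2S$.
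\end{proof}

\subsection{Regression Over Non-Sensing Actions}

For a non-sensing action, we regress the literals of each tag as in classical
planning. Let $K$ be a set of literals. A \emph{support} of $K$ through $a$ is
an inclusion-minimal consistent set $\gamma$ of literals such that
$a(u)\models K$ for every state $u\models\gamma$. If $a(u)\models K$, then $u$
satisfies some support, which can be found by shrinking the set of all literals
true in $u$.

\begin{definition}[Regression -- Non-Sensing Action]\label{def:ns}
Let $a$ be a non-sensing action and $\delta=(X,L)$ a t-state. Then
$\R(a,\delta)$ is the set of all values other than $\bot$ of
\[
\red\Bigl(X,\ (X\times\Pre_a)\cup\bigcup_x(\{x\}\times\gamma_x)\Bigr),
\]
where $x$ ranges over the tags occurring in $L$, and $\gamma_x$ is any support
of $L(x)$ through $a$.
\end{definition}

If $a$ is unconditional, then $K$ has at most one support, namely $K$ without
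the literals that $a$ makes true. In that case $\R(a,\delta)$ has at most one
element.

\begin{example}[Two Tanks -- continued]
Take $\HH=\HH^P$, and let $x_i$ be the initial state in which tank $i$ is full.
Regressing $(\{x_i\},\{(x_i,\done)\})$ over $\pump_i$ gives the single t-state
$\delta_i=(\{x_i\},\{(x_i,\full_i)\})$.
\end{example}

\subsection{Regression Over Sensing Actions}

At a sensing action the requirements of the branches can be united, because
their tags keep them apart. However, the context of a union can be larger than
the union of the contexts, and no branch accounts for the additional states. We
must exclude this.

\begin{definition}[Properness]
The t-states $(X_1,L_1),\dots,(X_k,L_k)$ are \emph{proper} if
$\ctx(\bigcup_jX_j)=\bigcup_j\ctx(X_j)$.
\end{definition}

\begin{definition}[Regression -- Sensing Action]\label{def:s}
Let $a$ be a sensing action with branch conditions $\varphi_1,\dots,\varphi_k$,
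and let $\delta_j=(X_j,L_j)$ for $1\le j\le k$. If these t-states are proper,
then
\[
\R\bigl(a,(\varphi_j,\delta_j)_j\bigr)=
\red\Bigl(\bigcup_jX_j,\
\bigcup_j\bigl(L_j\cup(X_j\times(\Pre_a\cup\varphi_j))\bigr)\Bigr).
\]
Otherwise $\R(a,(\varphi_j,\delta_j)_j)=\bot$.
\end{definition}

\begin{example}[Two Tanks -- continued]
We have $\ctx(\{x_i\})=\{x_i\}$ and $\ctx(\{x_1,x_2\})=\{x_1,x_2\}$, so
$\delta_1,\delta_2$ are proper. Regression over $\mathit{look}$ gives
\[
(\{x_1,x_2\},\ \{(x_1,\full_1),(x_1,\wet),(x_2,\full_2),(x_2,\neg\wet)\}).
\]
Regressing this over $\mathit{tap}$ gives
\[
(\{x_1,x_2\},\ \{(x_1,\full_1),(x_2,\neg\full_1),(x_2,\full_2),(x_2,\neg\wet)\}).
\]
Every literal is now true in its own tag, so no further action is needed.
\end{example}

\subsection{Regression Over Conditional Plans}

\begin{definition}[Extended Regression Function]
The set $\R^*(c)$ of reduced t-states is defined by induction on the plan $c$.
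\begin{enumerate}[$\bullet$]
\item $\R^*([\ ])$ consists of the t-states $\red(X,X\times G)$, where
$X\subseteq\Sigma_0$ is non-empty and has no superfluous element.
\item For a non-sensing action $a$,
$\R^*(a;c)=\bigcup_{\delta\in\R^*(c)}\R(a,\delta)$.
\item $\R^*(a;\case(\varphi_1\rightarrow c_1,\dots,\varphi_k\rightarrow c_k))$
consists of the values other than $\bot$ of $\R(a,(\varphi_j,\delta_j)_j)$,
where $\delta_j\in\R^*(c_j)$ for each $j$.
\end{enumerate}
\end{definition}

\begin{definition}[Regression Solution]\label{def:sol}
A plan $c$ is a \emph{regression solution} if
$(\Sigma_0,\varepsilon)\in\ext(X,L)$ for some $(X,L)\in\R^*(c)$. Explicitly,
$\ctx(X)=\Sigma_0$ and $x\models\ell$ for every $(x,\ell)\in L$.
\end{definition}

\begin{remark}
For affine effects, one can let $\HH_f$ consist of all affine functions on
$\Sigma_0$. Then $\ctx(X)$ is the intersection of $\Sigma_0$ with the affine
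hull of $X$, and $\red$ is computed by Gaussian elimination. Properness and the
condition $\ctx(X)=\Sigma_0$ each amount to one propositional unsatisfiability
test.
\end{remark}

\section{Soundness and Completeness Results}\label{sec:sc}

Let $C\subseteq\Sigma_0$ be non-empty. We say that $c$ \emph{fits} $(C,\alpha)$
if $c$ succeeds from $\alpha(t)$ for every $t\in C$, and these executions
together visit every node of $c$. The trim solutions are exactly the plans that
fit $(\Sigma_0,\varepsilon)$. Given branch conditions $\varphi_j$, we write
\[
C_j=\{t\in C\mid\alpha(t)\models\varphi_j\}.
\]
The definition of $\Phi^*$ gives three equivalences.
\begin{enumerate}[(F1)]
\item $[\ ]$ fits $(C,\alpha)$ iff $\alpha(C)\models G$.
\item $a;c$ fits $(C,\alpha)$ iff $\alpha(C)\models\Pre_a$ and $c$ fits
$(C,\alpha a)$.
\item $a;\case(\varphi_1\rightarrow c_1,\dots,\varphi_k\rightarrow c_k)$ fits
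$(C,\alpha)$ iff $\alpha(C)\models\Pre_a$, the sets $C_j$ are non-empty and
cover $C$, and each $c_j$ fits $(C_j,\alpha)$.
\end{enumerate}
By Lemma \ref{lem:red}, we may ignore $\red$ whenever we compute an extension
set.

\subsection{Soundness Result}

We treat the two kinds of actions first, and then plans.

\begin{lemma}[Non-Sensing Action]\label{lem:s1}
If $\delta'\in\R(a,\delta)$ and $(C,\alpha)\in\ext(\delta')$, then
$\alpha(C)\models\Pre_a$ and $(C,\alpha a)\in\ext(\delta)$.
\end{lemma}

\begin{proof}
In the notation of Definition \ref{def:ns}, we have $C=\ctx(X)$ and
$\alpha(X)\models\Pre_a$. Lemma \ref{lem:ctx}(2) gives
$\alpha(C)\models\Pre_a$. For every tag $x$ of $L$ we have
$\alpha(x)\models\gamma_x$, and hence $a(\alpha(x))\models L(x)$. So $\alpha a$
satisfies $L$.
\end{proof}

\begin{lemma}[Sensing Action]\label{lem:s2}
If $(C,\alpha)\in\ext(\R(a,(\varphi_j,\delta_j)_j))$, then
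$\alpha(C)\models\Pre_a$, the sets $C_j$ are non-empty and cover $C$, and
$(C_j,\alpha)\in\ext(\delta_j)$ for every $j$.
\end{lemma}

\begin{proof}
Let $\delta_j=(X_j,L_j)$. The regression is not $\bot$, so these t-states are
proper and $C=\bigcup_j\ctx(X_j)$. The history $\alpha$ satisfies $L_j$, and
$\alpha(X_j)\models\Pre_a\cup\varphi_j$. By Lemma \ref{lem:ctx}(2),
$\alpha(\ctx(X_j))\models\Pre_a\cup\varphi_j$. Hence $\alpha(C)\models\Pre_a$
and $\ctx(X_j)\subseteq C_j$. The sets $C_j$ are pairwise disjoint and the sets
$\ctx(X_j)$ cover $C$. Therefore $C_j=\ctx(X_j)$ for every $j$, and the
remaining claims follow.
\end{proof}

\begin{theorem}[Soundness of Regression]\label{thm:sound}
For every planning problem and trace family, every regression solution is a
trim progression solution.
\end{theorem}

\begin{proof}
We show by induction on $c$ that if $\delta\in\R^*(c)$ and
$(C,\alpha)\in\ext(\delta)$, then $c$ fits $(C,\alpha)$. For $c=[\ ]$ there is
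a set $X$ with $C=\ctx(X)$ and $\alpha(X)\models G$, so Lemma \ref{lem:ctx}(2)
and (F1) apply. For $c=a;c'$ use Lemma \ref{lem:s1}, the induction hypothesis,
and (F2). For a case plan use Lemma \ref{lem:s2}, the induction hypothesis, and
(F3). The theorem is the case $(C,\alpha)=(\Sigma_0,\varepsilon)$.
\end{proof}

\subsection{Completeness Result}

Both lemmas of the previous subsection have converses.

\begin{lemma}[Non-Sensing Action]\label{lem:c1}
If $\alpha(C)\models\Pre_a$ and $(C,\alpha a)\in\ext(\delta)$, then
$(C,\alpha)\in\ext(\delta')$ for some $\delta'\in\R(a,\delta)$.
\end{lemma}

\begin{proof}
Let $\delta=(X,L)$. For each tag $x$ of $L$ we have $a(\alpha(x))\models L(x)$,
so we can choose a support $\gamma_x$ that $\alpha(x)$ satisfies. Since
$X\subseteq\ctx(X)=C$, the history $\alpha$ also satisfies $X\times\Pre_a$.
With these supports, the value in Definition \ref{def:ns} has $(C,\alpha)$ in
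its extension set. In particular, it is not $\bot$.
\end{proof}

\begin{lemma}[Sensing Action]\label{lem:c2}
Suppose that $C$ is closed, $\alpha(C)\models\Pre_a$, and the sets $C_j$ are
non-empty and cover $C$. Then every $C_j$ is closed. Moreover, if
$(C_j,\alpha)\in\ext(\delta_j)$ for every $j$, then
$(C,\alpha)\in\ext(\R(a,(\varphi_j,\delta_j)_j))$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:ctx} gives $\ctx(C_j)\subseteq C$ and
$\alpha(\ctx(C_j))\models\varphi_j$. So $C_j$ is closed. Let
$\delta_j=(X_j,L_j)$ and $X=\bigcup_jX_j$. Since $X\subseteq C$,
\[
\ctx(X)\subseteq C=\bigcup_j\ctx(X_j)\subseteq\ctx(X).
\]
Thus the t-states are proper and $\ctx(X)=C$. Finally, $\alpha$ satisfies
$L_j$, and it satisfies $X_j\times(\Pre_a\cup\varphi_j)$ because
$X_j\subseteq C_j$.
\end{proof}

Following \cite{TBS06}, a \emph{subplan} of $c$ is obtained by one or more of
these operations: deleting a non-sensing action, deleting one of several
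branches, and replacing a case plan by $[\ ]$ or by one of its branches. A
solution is \emph{redundant} if one of its subplans is a solution.

\begin{theorem}[Completeness of Regression]\label{thm:complete}
For every planning problem and trace family, every trim progression solution is
a regression solution. Consequently, for every progression solution $c$:
\begin{enumerate}[(1)]
\item deleting the unvisited branches of $c$ gives a regression solution that
performs the same actions as $c$ from every initial state; and
\item $c$ or one of its subplans is a non-redundant regression solution.
\end{enumerate}
\end{theorem}

\begin{proof}
We show by induction on $c$ that if $C$ is closed and $c$ fits $(C,\alpha)$,
then $(C,\alpha)\in\ext(\delta)$ for some $\delta\in\R^*(c)$.

For $c=[\ ]$, delete superfluous elements from $C$ until a set $X$ without any
remains. Then $\ctx(X)=C$, and $\alpha$ satisfies $X\times G$ by (F1). For
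$c=a;c'$, (F2) lets us apply the induction hypothesis to $c'$ and
$(C,\alpha a)$, and Lemma \ref{lem:c1} completes the step. For a case plan,
(F3) and Lemma \ref{lem:c2} show that each $C_j$ is closed and that $c_j$ fits
$(C_j,\alpha)$. The induction hypothesis gives $\delta_j\in\R^*(c_j)$ with
$(C_j,\alpha)\in\ext(\delta_j)$, and the second part of Lemma \ref{lem:c2}
completes the step.

Since $\Sigma_0$ is closed, the first assertion follows, and so does (1). For
(2), choose a solution with the fewest nodes among $c$ and its subplans. It is
non-redundant, and therefore trim.
\end{proof}

\section{Optimality and Complexity Results}\label{sec:opt}

\subsection{Optimality Result}

To compare $\R^*$ with other state-based regressions, we assume only that the
states of a plan are computed from the states of its immediate parts. In other
words, we view a regression as a bottom-up tree automaton on plans.

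\begin{definition}[Regression Scheme]
A \emph{regression scheme} for $P$ consists of a finite set $Q$, subsets $Q_G$
and $Q_I$ of $Q$, a set $\rho(a,q)\subseteq Q$ for each non-sensing action $a$
and $q\in Q$, and a set $\rho(a,(\varphi_j,q_j)_j)\subseteq Q$ for each sensing
action $a$, branch conditions $\varphi_j$, and $q_j\in Q$. Put
$\rho^*([\ ])=Q_G$, and extend $\rho^*$ to all plans by taking unions, as for
$\R^*$. The scheme \emph{accepts} $c$ if $\rho^*(c)\cap Q_I\ne\emptyset$. Its
\emph{size} is $\log_2|Q|$. The scheme is
\begin{enumerate}[$\bullet$]
\item \emph{sound} if it accepts only solutions;
\item \emph{complete} if it accepts some plan whenever $P$ has a solution;
\item \emph{strongly complete} if it accepts every trim solution; and
\item \emph{single-valued} if $|\rho^*(c)|\le1$ for every plan $c$.
\end{enumerate}
\end{definition}

A scheme may depend on $P$ in any way, and its rules may be arbitrarily hard to
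compute. By Lemma \ref{lem:red} and Theorems \ref{thm:sound} and
\ref{thm:complete}, $\R^*$ with the family $\HH^P$ is a sound and strongly
complete scheme of size $O(nS(P))$.

An accepting computation labels every node of a plan with a member of $Q$. If a
node has the label $q$ and $q\in\rho^*(d)$, then replacing the subtree at that
node by $d$ gives another accepted plan. This yields the following versions of
the standard pumping and fooling-set arguments.

\begin{lemma}\label{lem:pump}
If $P$ is solvable and all its solutions have depth at least $D$, then every
sound and complete scheme for $P$ has $|Q|>D$.
\end{lemma}

\begin{proof}
Take an accepted plan with the fewest nodes, and an accepting computation on
it. No label occurs twice on a path from the root, since otherwise the upper
subtree could be replaced by the lower one. By soundness, some such path has at
least $D+1$ nodes.
\end{proof}

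\begin{lemma}\label{lem:fool}
Suppose that $G=\emptyset$ and that $P$ has an action $\mathit{all}$, without
precondition, that senses every fluent. If $N$ different beliefs occur at nodes
of trim solutions, then every sound and strongly complete scheme for $P$ has
$|Q|\ge N$.
\end{lemma}

\begin{proof}
For each such belief $B$, let $d_B$ be the plan that executes $\mathit{all}$
and has one branch $u\rightarrow[\ ]$ for every state $u\in B$. It succeeds
exactly from the states in $B$. Choose a trim solution with the belief $B$ at
some node, and put $d_B$ at that node. The result is a trim solution, so it has
an accepting computation. Let $q_B\in\rho^*(d_B)$ be the label of the node. If
$q_B=q_{B'}$, then putting $d_{B'}$ there also gives an accepted plan, and
soundness yields $B\subseteq B'$. By symmetry, $B=B'$.
\end{proof}

\begin{theorem}[Optimality of Regression]\label{thm:optimal}
Let $1\le m\le k$.
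\begin{enumerate}[(1)]
\item There is a problem $P$ with $n=2m+3k$ on which every sound and strongly
complete scheme has size at least $k^22^m\ge nS(P)/25$.
\item There is a problem $P$ with $n=2m+k+2$ on which every sound and complete
scheme has size at least $k2^m\ge S(P)/5$.
\item There is a problem with $n=2m+1$ and no conditional effects on which
every sound, strongly complete, single-valued scheme has $|Q|\ge2^{2^m}-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We read blocks of fluents as binary numbers, and write $[\psi]$ for the truth
value of $\psi$.

(1) There are blocks $p,p'$ of $m$ fluents, blocks $z,z'$ of $k$ fluents, and
fluents $y_1,\dots,y_k$. Initially $p$ and $z$ are arbitrary and all other
fluents are false. Unconditional actions set or clear any bit of $p'$ or $z'$.
For each $i$, an action assigns $y_i:=[z<z']$ if $p=p'$, and leaves $y_i$
unchanged otherwise. We add the action $\mathit{all}$. There are no
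preconditions, and $G=\emptyset$.

The traces of $y_i$ are the functions $[z<d_i(p)]$ with
$d_i:\{0,1\}^m\to\{0,\dots,2^k-1\}$. For fixed $p$, they and the constants are
non-increasing in $z$. Suppose that two points of a star have the same $p$ and
the same value under $h_0$. If this value is 1, changing it only at the point
with smaller $z$ violates monotonicity. If it is 0, the same holds for the
point with larger $z$. So a star has at most two points for each $p$, and
$s(\HH^P_{y_i})\le2^{m+1}$. The bits of $p,z$ have star number at most 2, and
those of $p',z'$ have star number 1. Hence
\[
S(P)\le k2^{m+1}+3(m+k)\le5k2^m,\qquad n\le5k.
\]
Every tuple $(d_1,\dots,d_k)$ is produced by some action sequence, and each
such sequence is a trim solution. Since $p$ and $z$ never change, different
tuples give different beliefs. There are $2^{k^22^m}$ tuples, and Lemma
\ref{lem:fool} applies.

(2) There are blocks $p,p'$ of $m$ fluents, a block $y$ of $k$ fluents, and
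fluents $\ok,\done$. Initially $p$ is arbitrary, $\ok$ is true, and all other
fluents are false. The goal is $\{\ok,\done\}$. The only two actions have the
precondition $\neg\done$ and the following simultaneous effects:
\begin{enumerate}[$\bullet$]
\item $\mathit{inc}$ assigns $p':=0$. If $p=p'$, it also assigns
$y:=(y+1)\bmod2^k$ and $\ok:=\ok\wedge[y\ne2^k-1]$.
\item $\mathit{carry}$ assigns $p':=(p'+1)\bmod2^m$ and $\done:=[p'=2^m-1]$. If
$p=p'$, it also assigns $y:=0$ and $\ok:=\ok\wedge[y=2^k-1]$.
\end{enumerate}
A plan is a sequence of actions, and $p'$ has the same value in all its
executions. Let $d_j$ be the value of $y$ in the execution with $p=j$. Since
$\ok$ cannot be restored, a solution must use $\mathit{inc}$ when
$d_{p'}<2^k-1$, and $\mathit{carry}$ otherwise. In this forced sequence, each
run of carries together with the following $\mathit{inc}$ adds 1 to
$\sum_jd_j2^{kj}$. The goal is reached exactly when this counter overflows. So
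the unique solution has depth at least $2^{k2^m}$, and Lemma \ref{lem:pump}
applies. Finally, $S(P)\le n2^m\le5k2^m$ by Proposition \ref{prop:S}(4).

(3) There are blocks $p,z$ of $m$ fluents and a fluent $y$. Let $I$ be
$y\leftrightarrow(p\ne z)$, and let $G=\emptyset$. One action senses $p$,
another senses $z$, and an action $b$ has the precondition $y$ and no effect.
For $W\subsetneq\{0,1\}^m$, let $c_W$ sense $z$, branch on all its values, and
execute $b$ exactly in the branches with $z\in W$.

Consider the plan that senses $p$, continues with $c_W$ if $p=w$, and stops for
each other value of $p$. It is a trim solution if $w\notin W$, and it is not a
solution if $w\in W$. Hence $\rho^*(c_W)$ is a singleton $\{q_W\}$. The state
$q_W$ determines for which $w$ this plan is accepted, so it determines $W$.
\end{proof}

Part (1) shows that the size of $\R^*$ is worst-case optimal up to a constant
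factor. Part (3) explains why $\R^*$ is set-valued. With disjunctive initial
states, a sound and strongly complete regression cannot be both single-valued
and small.

\subsection{Complexity Result}

\begin{theorem}\label{thm:space}
Whether a problem $P$ has a solution can be decided in deterministic space
polynomial in $|P|$ and $S(P)$.
\end{theorem}

\begin{proof}
Replace each sensing action by actions with the same precondition that sense
its fluents one at a time. This changes neither solvability nor $S(P)$, and now
every case plan has at most two branches. We use the family $\HH^P$.

Consider the following test: given a fluent $f$, initial states
$x_1,\dots,x_k$, and bits $b_1,\dots,b_k$, is there $h\in\HH^P_f$ with
$h(x_i)=b_i$ for all $i$? Apart from the constants, this is a reachability
question about $k$-tuples of states. By Savitch's theorem \cite{Sav70}, it can
be decided in space polynomial in $|P|$ and $k$.

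A star of size $k$ is verified by $k+1$ such tests, and it contains stars of
all smaller sizes. So we can compute $S(P)$ by trying sizes in increasing
order. Consistency, membership in a context, and superfluity also reduce to
these tests. Supports, properness, and the condition of Definition
\ref{def:sol} are then checked by cycling through all states. By Lemma
\ref{lem:red}, the t-states that arise in one regression step have size
polynomial in $n$ and $S(P)$, even before reduction. Thus a step can be carried
out within the stated space.

Now keep a stack of at most $n+1$ reduced t-states. Nondeterministically,
either push a member of $\R^*([\ ])$, or replace the top one or two entries,
taken in either order, by a result of regressing them over some action. Accept
if the extension set of the top entry contains $(\Sigma_0,\varepsilon)$. By
Theorem \ref{thm:sound}, acceptance implies that $P$ is solvable.

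Conversely, a solvable problem has a trim solution. It has at most
$|\Sigma_0|\le2^n$ leaves, and it is a regression solution by Theorem
\ref{thm:complete}. As in \cite{SU70}, evaluate the branch with more leaves
first. A result is then held only while a branch with at most half of the
leaves is evaluated. By induction, a tree with $N$ leaves needs at most
$1+\log_2N$ stack entries, so the procedure can accept. A second use of
Savitch's theorem finishes the proof.
\end{proof}

\subsection{Classification of Conditional Effects}

Let $F$ be a finite set of Boolean functions. An \emph{$F$-assignment} has the
form $f:=0$, $f:=1$, or $f:=h(g_1,\dots,g_k)$, where $h\in F$ and the $g_i$ are
fluents. An \emph{$F$-problem} is a problem that uses only $F$-assignments. We
distinguish three types. The set $F$ is
\begin{enumerate}[$\bullet$]
\item \emph{affine} if all its members are affine;
\item of \emph{semilattice type} if it is not affine and its non-constant
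members are either all disjunctions of arguments or all conjunctions of
arguments; and
\item of \emph{general type} otherwise.
\end{enumerate}
For instance, the effect ``if $g$ then add $f$'' is $f:=f\vee g$, and
$\{\vee\}$ is of semilattice type.

Post \cite{Pos41} showed that exactly seven sets of Boolean functions are
closed under composition and contain the projections and both constants. They
are generated by the constants together with $\emptyset$, $\{\neg\}$,
$\{\oplus\}$, $\{\vee\}$, $\{\wedge\}$, $\{\vee,\wedge\}$, and
$\{\wedge,\neg\}$. Hence a set of semilattice type, together with the
constants, defines $\vee$ or $\wedge$, and a set of general type defines both.
A definable operation can be performed by a fixed sequence of $F$-assignments
with a constant number of scratch fluents. Complementing the fluents on which
it operates turns a construction with $\vee$ into one with $\wedge$. When only
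one of them is available, we therefore assume that it is $\vee$.

We describe our reductions by \emph{programs}. A program is a nondeterministic
Turing machine with a tape of $T$ cells and access to separate \emph{data
fluents}. A transition may require a data literal or perform an $F$-assignment
on data fluents, where the fluents involved may depend on the head position.
Certain control states permit certain data fluents to be sensed.

As in Bylander's reduction \cite{Byl94}, a fixed program with a given initial
tape becomes an $F$-problem of polynomial size. There are $O(T)$ fluents for
the control state, the head, and the tape, and there is one action for each
transition and head position. These fluents are fixed initially and are
assigned only constants. Requirements become preconditions. Each permitted
observation becomes a one-fluent sensing action with the control state as its
precondition. The goal is the accepting state. Thus a plan resolves the choices
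of the program, and its choices depend on the data only through the permitted
observations.

The constructions below use data fluents $v_{i,0},v_{i,1}$ ($1\le i\le m$),
which are initially arbitrary and never change. All other data fluents,
including a fluent $e$ for intermediate results, are initially false. For
$w\in\{0,1\}^m$, the \emph{code state} $x_w$ is the initial state in which
$v_{i,b}$ is true exactly when $b=w_i$. Let $x_\top$ be the initial state in
which all $v_{i,b}$ are true. Put
\[
\hit_w=\bigwedge_iv_{i,w_i},\qquad\miss_w=\bigvee_iv_{i,1-w_i}.
\]
In $x_{w'}$, the formula $\hit_w$ holds iff $w'=w$, and $\miss_w$ holds iff
$w'\ne w$.

\begin{lemma}\label{lem:nexp}
If $F$ is not affine, then plan existence for $F$-problems is NEXP-hard.
\end{lemma}

\begin{proof}
We reduce from \textsc{Succinct 3Sat}, which is NEXP-complete
\cite[Section 20.1]{Pap94}. An instance is a circuit that maps each
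$w\in\{0,1\}^m$ to a clause of three literals, over variables that are also
indexed by $\{0,1\}^m$. The question is whether the $2^m$ clauses are jointly
satisfiable. The program has two phases.
\begin{enumerate}[(1)]
\item For each variable in turn, choose a truth value. For each clause $w$ that
this single choice satisfies, perform the \emph{test of $w$}: compute
$e:=\miss_w$, permit $e$ to be sensed, and then either continue, or require
$\neg e$ and accept.
\item Permit all $v_{i,b}$ to be sensed. Then choose $i$, require $v_{i,0}$ and
$v_{i,1}$, and accept.
\end{enumerate}
Earlier choices of truth values are not stored, so a tape of polynomial length
suffices.

Suppose that the clauses are satisfiable. Let the plan follow a satisfying
assignment, sense whenever this is permitted, and accept as soon as it can.
Consider any initial state. If $v_{i,0}$ and $v_{i,1}$ are both true for some
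$i$, then it is accepted in the second phase at the latest. Otherwise $\miss_w$
is false in it for some $w$. Since clause $w$ is satisfied, the state is
accepted no later than the test of $w$.

Conversely, take any solution. The execution from $x_\top$ has $e$ true at
every test. So it completes the first phase, and thereby chooses a truth
assignment. Suppose that this assignment falsifies the clause $w$. Then only
clauses other than $w$ are tested on this path. The execution from $x_w$ makes
the same observations, and follows the same path to the end of the first phase.
It cannot meet the requirements of the second phase, a contradiction. So the
assignment satisfies every clause.
\end{proof}

The next proof lets each initial state watch one tape cell, an idea due to
Rintanen \cite{Rin04}. We use sensing to dispense with negation in the effects
and disjunction in $I$.

\begin{lemma}\label{lem:expspace}
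If $F$ is of general type, then plan existence for $F$-problems is
EXPSPACE-hard. Moreover, for every $m$ there is a solvable $F$-problem with
$O(m)$ fluents all of whose solutions have depth at least $2^{2^m}$.
\end{lemma}

\begin{proof}
Let $M$ be a deterministic machine that uses at most $2^m$ binary cells, where
$m$ is polynomial in the length of its input. In its first phase the program
does the following for each $i$. It computes $e:=v_{i,0}\wedge v_{i,1}$,
permits $e$ to be sensed, and either continues, or requires $e$ and accepts. It
then computes $e:=v_{i,0}\vee v_{i,1}$, permits $e$ to be sensed, and either
continues, or requires $\neg e$ and accepts.

No sensing is permitted in the second phase. The content of cell $w$ is
represented by the value of a data fluent $y$ in the execution from $x_w$.
\begin{enumerate}[$\bullet$]
\item To write 1 in cell $w$, compute $y:=y\vee\hit_w$. To write 0, compute
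$y:=y\wedge\miss_w$. Neither operation affects any other cell.
\item To read cell $w$, guess a bit. For 1, compute $e:=y\vee\miss_w$ and
require $e$. For 0, compute $e:=y\wedge\hit_w$ and require $\neg e$. The
requirement is met in the executions from all code states iff the guess is
correct.
\end{enumerate}
With these operations, the program writes the input and simulates $M$. It keeps
the state and head address of $M$ on its own tape, and accepts when $M$ does.

If $M$ accepts, then a plan can lead all non-code states to acceptance in the
first phase, and guess correctly in the second. Conversely, all code states
give the same observations in the first phase, and none can be accepted there.
In any solution they therefore follow one common path through the second phase.
Every guess on this path must be correct, so $M$ accepts.

For the last assertion, let the second phase use the cells as a binary counter
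and accept on overflow. This needs $T=O(m)$, and the common path of the code
states contains at least $2^{2^m}$ actions.
\end{proof}

\begin{theorem}[Complexity of Conditional Effects]\label{thm:tri}
For every finite set $F$, plan existence for $F$-problems is PSPACE-complete if
$F$ is affine, NEXP-complete if $F$ is of semilattice type, and
EXPSPACE-complete if $F$ is of general type. Hardness holds even if $I$ is a
conjunction of literals and every sensing action senses one fluent.
\end{theorem}

\begin{proof}
Classical planning with unconditional effects is PSPACE-hard \cite{Byl94}. The
other lower bounds are Lemmas \ref{lem:nexp} and \ref{lem:expspace}, whose
instances have the stated form. The PSPACE and EXPSPACE upper bounds follow
from Theorem \ref{thm:space} and Proposition \ref{prop:S}(2),(4).

It remains to treat the semilattice type, say with disjunctions. After any
history, each fluent equals either the constant 1 or a possibly empty
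disjunction of initial values. So histories induce at most $N=(2^n+1)^n$ maps
on states. Take a solution with the fewest nodes. It is trim, so it has at most
$2^n$ leaves. Each of its case plans has at least two branches, so there are
fewer than $2^n$ of them. It has no run of $N$ consecutive non-sensing actions:
otherwise two histories along the run would induce the same map, and the
actions between them could be deleted. Hence it has at most $2^{n+1}N$ nodes.
Such a plan can be guessed, and checked from every initial state, in
exponential time.
\end{proof}

\begin{theorem}[Regression with Conditional Effects]\label{thm:di}
Let $F$ be a finite set of Boolean functions.
\begin{enumerate}[(1)]
\item If $F$ is affine, then $\R^*$ with the family $\HH^P$ is a sound and
strongly complete scheme of size $O(n^3)$ for every $F$-problem $P$.
\item If $F$ is not affine, then for infinitely many $n$ there is an
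$F$-problem, of size polynomial in $n$ and with conjunctive $I$, on which every
sound and strongly complete scheme has size $2^{\Omega(n)}$.
\item If $F$ is of general type, then (2) also holds for sound and complete
schemes.
\item Let $F$ be of semilattice type. Suppose that every $F$-problem $P$ has a
sound and complete scheme whose states are strings of length polynomial in
$|P|$, and that membership in $Q$, $Q_G$, $Q_I$ and the sets $\rho(\cdots)$ can
be decided in exponential time given $P$. Then $\mathrm{EXP}=\mathrm{NEXP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Proposition \ref{prop:S}(2). Part (3) follows from Lemmas
\ref{lem:pump} and \ref{lem:expspace}.

For (2), use only the fluents $v_{i,b}$, the fluent $e$, and the scratch
fluents, so that $n=2m+O(1)$. The actions are all single $F$-assignments to $e$
or a scratch fluent, an action that senses $e$, and $\mathit{all}$. There are
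no preconditions, and $G=\emptyset$. For $W\subseteq\{0,1\}^m$, consider the
plan that, for each $w\in W$ in turn, computes $e:=\miss_w$, senses $e$, and
stops if $e$ is false. This is a trim solution, since $x_w$ takes the negative
branch for $w$ and $x_\top$ takes every positive branch. A code state $x_w$
reaches the same leaf as $x_\top$ iff $w\notin W$. As the $v_{i,b}$ never
change, the belief at that leaf determines $W$. Lemma \ref{lem:fool} gives
$|Q|\ge2^{2^m}$.

For (4), consider the problems constructed in Lemma \ref{lem:nexp}. Their case
plans have at most two branches. Hence $\bigcup_c\rho^*(c)$ can be computed in
exponential time, by closing $Q_G$ under the rules. The problem is solvable iff
this set meets $Q_I$. So a NEXP-hard problem lies in EXP.
\end{proof}

In the semilattice case, each class $\HH^P_f$ has at most $2^n+1$ members, and
so has VC dimension at most $n$. Part (2) therefore shows that the star number
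cannot be replaced by the VC dimension in our size bound.

\section{Related Work}\label{sec:rel}

Scherl and Levesque \cite{SL03} define regression over sensing actions in the
situation calculus, and Son and Baral \cite{SB01} regress formulas over
conditional plans. Brafman and Shani \cite{BS16} track beliefs by regressing a
query through an execution. These formulations allow conditional effects, but
they produce formulas whose size depends on the plan or the execution.

Tuan, Baral, and Son \cite{TBS06} give the formulation closest to ours, and we
take from them the division of regression into three rules and the idea of a
properness condition. Theorems \ref{thm:sound} and \ref{thm:complete}(2)
establish their two guarantees for conditional effects and arbitrary initial
formulas. Theorem \ref{thm:complete}(1) also strengthens completeness. In
\cite{TBS06}, the regression solution is only required to reach the same goal
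as the given plan, and it needs a branch for every valuation of the newly
sensed fluents. Ours is the given plan without its unused branches. On their
own class of problems, their function has the advantages of being single-valued
and of using $O(n)$ bits per state, where ours uses $O(n^2)$.

Rintanen \cite{Rin02,Rin05} constructs plans backwards over sets of states.
This covers nondeterministic actions as well, but a single set can require
exponentially many bits. Muise, McIlraith, and Belle \cite{MMB14} and Little
and Muise \cite{LM26} keep regressed conditions in the form of partial states,
in the presence of conditional effects and axioms respectively. They assume
full observability. Our choice of a support for each tag is a step of the same
kind.

Tagged literals are due to Palacios and Geffner \cite{PG09}, who also represent
all initial states of a conformant problem by a small basis. Albore, Palacios,
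and Geffner \cite{APG09} extend tags to sensing and prove completeness for
bounded contingent width. Brafman and Shani \cite{BS12} obtain a complete
compilation by keeping track of every initial state. In these complete
translations the tags are fixed in advance. In our regression they are selected
anew at each step, so exponentially many can take part in a plan while few are
stored in any one state. The widths of \cite{PG09,APG09} exploit the polarity
of literals, and we do not claim that $S$ subsumes them.

Bonet and Geffner \cite{BG13} track beliefs in space exponential in the
\emph{causal width}, and prove completeness for causally decomposable problems.
In our setting, once the fluents that are not ancestors of a precondition,
goal, or sensed fluent are removed, the number $\omega$ in Proposition
\ref{prop:S}(3) can be taken to be the causal width. Thus, for deterministic
binary problems, our bounds are at most exponential in that width and need no
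decomposability. They remain polynomial for affine effects, whose causal width
can be linear in $n$.

Bylander \cite{Byl94} proved that classical propositional planning is
PSPACE-complete. Rintanen \cite{Rin04} proved that deterministic planning with
partial observability is EXPSPACE-complete. Theorem \ref{thm:tri} locates every
finite set of effect functions between these two results and identifies an
intermediate NEXP-complete case. Our count of the nodes in that case resembles
Bonet's bounds on policies for deterministic POMDPs \cite{Bon09}.

The star number, and its role in compressing version spaces, are due to Hanneke
and Yang \cite{HY15}. Stars centred at a constant function are studied by
Hanneke \cite{Han24}. We know of no earlier use of these notions in regression.

\section{Conclusion, Discussion, and Future Work}\label{sec:conc}

We have extended state-based regression with sensing to deterministic binary
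domains with arbitrary conditional effects and initial formulas. The regression
solutions are exactly the trim progression solutions, and each regression state
takes $O(nS)$ bits. Among sound and strongly complete schemes, this size is
worst-case optimal. For each finite set of effect functions, it is polynomial
whenever any such scheme has polynomial size.

These results bound the size of a state and the space needed for planning. The
search can still take exponential time when $S$ is polynomial, since there may
be exponentially many goal t-states and supports. Heuristics for choosing among
them, and an experimental evaluation, are left for future work.

Two theoretical questions remain. For schemes that only have to find some
solution, a factor of $n$ separates our lower bound $\Omega(S)$ from the upper
bound $O(nS)$. Also, traces rely on determinism, and we do not know which
parameter should replace $S$ for nondeterministic actions.

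\end{document}
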